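# Polynomial-Time Learning of Mixtures from Quantum Data: Maximum Entropy Components of Bounded Width and Gaussians with an Unknown Shared Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a quantum computer fit a mixture model to amplitude-encoded data when fitting it to classical samples is intractable? We give a learner that takes copies of $\sum_x\sqrt{p(x)}\,|x\rangle$ and returns a classical model within total variation distance $\epsilon$ of $p$. Its running time is polynomial in the dimension, the number of components and $1/\epsilon$ for two classes. The first consists of mixtures of product distributions over an alphabet of polynomial size, and more generally of maximum entropy distributions of polynomial width. The second consists of Gaussian mixtures with an unknown shared covariance, encoded on a sufficiently fine grid. No separation or minimum weight is assumed. With classical samples, the first class has superpolynomial statistical query complexity and the second is as hard as worst-case lattice problems. The learner is improper: it recovers the distribution, not the mixture parameters. The proof continues the Lagrange multipliers of the components to complex values.

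---

*Introduction* – Many statistical models are mixtures

$$p(x)=\int p_\theta(x)\,d\nu(\theta),\qquad p_\theta(x)\propto\exp\Big(\sum_a\lambda_a(\theta)f_a(x)\Big),\tag{1}$$

whose components are maximum entropy distributions. Fitting them becomes hard as the number $k$ of components grows. For mixtures of product distributions on $n$ bits, statistical query algorithms need time $n^{\Omega(\log k)}$ [2,3]. For Gaussians with one unknown covariance the bound is $n^{\Omega(k)}$ [4], and an efficient learner would solve worst-case lattice problems [5].

Zhuang *et al.* [1] designed circuits that load such mixtures, and asked whether quantum computers offer a significant advantage in calibrating them. They proposed to maximize the fidelity with a data state $\sum_x\sqrt{p(x)}|x\rangle$, and tested this numerically on small mixtures. Known tomography theorems do not supply a polynomial-time guarantee. The data state is the square root of a sum, and even for mixtures of products it need not be close to a matrix product state (MPS) of polynomial bond dimension (Proposition 10).

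Here we prove that the data state can nevertheless be learned in polynomial time. The main idea is to study

$$\Phi_s(x)=\int p_\theta(x)^{1/2+is}\,d\nu(\theta),\qquad s\in\mathbb R.\tag{2}$$

This is a linear superposition of maximum entropy states with complex multipliers $(\tfrac12+is)\lambda_a$, so it inherits their low entanglement. We show that the error of any nonnegative hypothesis $h$ can be detected through $h$ itself and the states $h^{-2is}\Phi_s$. The factor $h^{-2is}$ may be very entangling, but it is a known diagonal unitary and the learner can undo it. All proofs are in the Supplemental Material.

*Residual calibrator* – Write $\psi=\sqrt p$. The learner keeps an unnormalized function $h\ge0$, initially zero, and repeats three steps.

Firstly, a generalized fidelity test against $h$ turns copies of $\psi$ into copies of the residual $\psi-h$.

Secondly, the learner draws $s$ from a Cauchy distribution and multiplies the residual by $h^{2is}$. It then finds an MPS $v$ correlated with the result.

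Finally, it replaces $h$ by $|h+c\,h^{-2is}v|$ for a small complex number $c$, or it shrinks $h$ slightly.

To describe when this succeeds, regard a function $\phi(x_1,\dots,x_n)$ as a matrix with rows $x_{\le t}$ and columns $x_{>t}$. Let $\|\phi\|_*$ be the largest trace norm of these matrices over $0\le t\le n$. Define the *effective number of components*

$$\chi=\iint\frac{p_\theta(x)^2}{p(x)}\,d\nu(\theta)\,dx.\tag{3}$$

A mixture $\sum_{i\le k}w_ip_i$ has $\chi\le k$, because $w_ip_i\le p$. For $K\ge2$, call $p$ **$K$-tame** if it has a representation $p=\int p_\theta\,d\nu$ with

$$\chi\le K,\qquad\|\Phi_s\|_*\le K^{1+s^2}\quad\text{for all real }s.\tag{4}$$

In this definition $\nu$ may be any $\sigma$-finite measure, and the $p_\theta$ may be any nonnegative functions.

**Theorem 1 (Residual calibrator).** *Let $p$ be a $K$-tame distribution on $[q]^n$ and let $0<\epsilon<1$. Given $K$, $\epsilon$ and copies of $\sqrt p$, a quantum algorithm runs in time $\mathrm{poly}(n,q,K,1/\epsilon)$. With probability at least $0.9$, it outputs a classical circuit computing a function $h\ge0$ with $\|h-\sqrt p\|_2\le\epsilon$. The distribution $h^2/\|h\|_2^2$ is within total variation distance $\epsilon$ of $p$. It can be sampled classically, and its state can be prepared, in polynomial time.*

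The algorithm uses only copies of the state. It needs no preparation oracle and no knowledge of the constraints $f_a$.

*Mixture of maximum entropy distributions* – Say that a distribution on $[q]^n$ has *width* $D$ if, for each $t$, it factors as

$$a(x_{\le t})\,b\big(m(x_{\le t}),x_{>t}\big),\qquad a,b\ge0,$$

where $m$ takes at most $D$ values. Product distributions have width $1$. A maximum entropy distribution whose constraints each involve $\ell$ consecutive variables has width $q^{\ell-1}$, whatever its multipliers. Adding constraints on the total $\sum_jx_j$ multiplies the width by at most $nq$.

**Corollary 2 (Components of bounded width).** *Mixtures of $k$ distributions of width $D$ on $[q]^n$ are learnable, in the sense of Theorem 1, in time $\mathrm{poly}(n,q,k,D,1/\epsilon)$. The same holds for any latent distribution over such components with $\chi\le k$.*

This covers latent class models, mixtures of Markov chains, and mixtures of axis-aligned Gaussians with $q$ bins per axis.

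*Gaussian mixtures with unknown covariance* – A general Gaussian has large width in the given coordinates. We therefore first measure the data state in the Fourier basis, which estimates the Fisher information matrix of $p$. This matrix need not be close to the inverse covariance of the components. However, Stam's inequality shows that their determinants differ by a factor of at most $k^2$. That is enough to make $p$ tame in the new coordinates.

The *$b$-bit histogram state* of a density on $\mathbb R^n$ tiles $[-2^b,2^b)^n$ by cubes of side $2^{-b}$. Each cube has amplitude proportional to the square root of its probability.

**Theorem 3 (Unknown shared covariance).** *Let $p=\int N(\mu,\Sigma)\,d\nu(\mu)$ on $\mathbb R^n$, where the probability measure $\nu$ has at most $k$ atoms or, more generally, has $\chi\le k$. Suppose that $2^{-L}I\preceq\Sigma\preceq2^LI$ and $\mathbb E_\nu|\mu|^2\le2^L$. Let $0<\epsilon<1$ and $b\ge C(L+\log(2nk/\epsilon))$, where $C$ is an absolute constant.*

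*Given $k$ and $\epsilon$, a quantum algorithm uses $\mathrm{poly}(n,k,1/\epsilon)$ copies of the $b$-bit histogram state and time $\mathrm{poly}(n,k,b,1/\epsilon)$. With probability at least $0.9$, it outputs a classical evaluator for a function $h\ge0$ with $\|h-\sqrt p\|_2\le\epsilon$, and a classical sampler for $h^2/\|h\|_2^2$.*

The condition number thus enters the running time only through its logarithm. The theorem also covers $k$ different covariances $\Sigma_i\succeq\Sigma$ with $\det\Sigma_i\le\Gamma\det\Sigma$, with $k\Gamma$ in place of $k$.

Up to negligible error, the hard instances of Bruna, Regev, Song and Tang [5] are mixtures of $\mathrm{poly}(n)$ Gaussians with a shared covariance and $L=O(\log n)$. Estimating their density from classical samples in polynomial time would give polynomial-time quantum algorithms for GapSVP and SIVP with polynomial approximation factors. If those problems are quantumly hard, Theorem 3 gives a superpolynomial advantage of quantum data over classical data.

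*Conclusion* – Two standard families of mixtures that resist efficient learning from classical samples can be learned in polynomial time from quantum data. The advantage requires the data to arrive as a quantum state, and we have not optimized the exponents. Arbitrary component-specific covariances are not covered. That case, and the recovery of identifiable parameters from the learned model, are natural next problems.

### References

[1] X.-N. Zhuang *et al.*, *Statistics-informed parameterized quantum circuit via maximum entropy principle for data science and finance*, arXiv:2406.01335.
[2] J. Feldman, R. O'Donnell, R. Servedio, *Learning mixtures of product distributions over discrete domains*, SIAM J. Comput. (2008).
[3] S. Chen, A. Moitra, *Beyond the low-degree algorithm: mixtures of subcubes and their applications*, arXiv:1803.06521.
[4] I. Diakonikolas, D. Kane, A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, FOCS 2017.
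[5] J. Bruna, O. Regev, M. J. Song, Y. Tang, *Continuous LWE*, STOC 2021.
[6] Do Ngoc Tuan, Dao Quang Hiep, *Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures*, arXiv:2611.36890.
[7] S. Chen, A. Kalavasis, *Learning Gaussian mixture models using PSD density fitting*, arXiv:2612.38154.
[8] M. Cramer *et al.*, *Efficient quantum state tomography*, Nat. Commun. (2010).
[9] A. Bakshi *et al.*, *Learning the closest product state*, arXiv:2411.04283.
[10] S. Arunachalam, A. Dutt, *Tomography of quantum states with bounded extent*, arXiv:2606.07425.
[11] S. Arunachalam, A. Dutt, A. Gheorghiu, M. de Oliveira, *Learning depth-3 circuits via quantum agnostic boosting*, arXiv:2509.14461.
[12] N. Bshouty, J. Jackson, *Learning DNF over the uniform distribution using a quantum example oracle*, SIAM J. Comput. (1999).
[13] S. Kakade, A. Kalai, V. Kanade, O. Shamir, *Efficient learning of generalized linear and single index models with isotonic regression*, NIPS 2011.
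[14] A. Grilo, I. Kerenidis, T. Zijlstra, *Learning-with-errors problem is easy with quantum samples*, Phys. Rev. A (2019).
[15] G. Hui, B. Lindsay, *Projection pursuit via white noise matrices*, Sankhyā B (2010).
[16] A. Stam, *Some inequalities satisfied by the quantities of information of Fisher and Shannon*, Inf. Control (1959).
[17] A. Gilyén, Y. Su, G. H. Low, N. Wiebe, *Quantum singular value transformation and beyond*, STOC 2019.

---

# Supplemental Material

## 1. Related works

### 1.1 Works on learning mixtures from classical samples

Mixtures of $k$ binary product distributions can be learned in time $n^{O(k^3)}$ [2], improved to $n^{O(k^2)}$ in [3]. They contain the uniform distribution on the inputs accepted by a decision tree, which is the source of the $n^{\Omega(\log k)}$ statistical query bound.

For Gaussians, time polynomial in $n$, $k$ and $1/\epsilon$ was recently achieved when the shared covariance is spherical or known [6]. For unknown covariances, the algorithm of [7] takes time $n^{\mathrm{poly}(1/w_{\min})\log(1/\epsilon)}$, where $w_{\min}$ is the smallest weight. The lower bounds of [4], for $n\ge\mathrm{poly}(k)$, and of [5] already hold with a shared covariance.

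### 1.2 Works on learning from quantum data

Lemma 5 is the sequential MPS tomography of [8], in the agnostic form of [9, Theorem B.2]. We include its proof because we need it for a particular norm. Boosting on a residual state is developed in [10,11]. In particular, [10, Theorem 1.5] learns linear combinations of MPS whose coefficients have bounded $\ell_1$ norm. Proposition 10 shows that this does not yield Corollary 2.

Three other ideas have precedents. Reweighting by the current hypothesis before looking for a correlation underlies quantum DNF learning [12]. Handling a monotone nonlinearity through linear tests underlies GLMtron [13]. Fisher information is used to find non-Gaussian directions in [15]. Quantum samples were also already known to make learning with errors easy [14].

The new ingredients are the certificate in Lemma 4 and the proof that Fisher whitening makes a Gaussian mixture tame.

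## 2. Learning tame mixtures via the residual calibrator

Throughout, $\|\cdot\|$ is the $L^2$ norm of a function or the operator norm of a matrix. Inner products are antilinear in the first argument, and $0^{1/2+is}=0$. Define the dual norm

$$\|u\|_\circ=\sup\{|\langle\phi,u\rangle|:\|\phi\|_*\le1\}.$$

Then $\|u\|_\circ\le\|u\|\le\|u\|_*$. If $u$ has rank at most $D$ across every cut, then $\|u\|_*\le\sqrt D\,\|u\|$. A tensor product of single-site contractions does not increase $\|\cdot\|_*$. These facts hold both on $[q]^n$ and on $\mathbb R^n$.

### 2.1 Certify a hypothesis with complex multipliers

For $h\ge0$, let $\tilde h$ be any positive function that equals $h$ wherever $h>0$. The algorithm takes $\tilde h=1$ on the zeros of $h$. Let $s$ have the Cauchy density $\frac{2}{\pi(1+4s^2)}$, so that $\mathbb E_se^{ist}=e^{-|t|/2}$.

For real $\psi$ and $r=\psi-h$, define

$$\mathcal E(\psi,h)=\max\Big\{-\langle h,r\rangle,\ \ \|r\|_\circ,\ \ \mathbb E_s\big\|\tilde h^{2is}r\big\|_\circ\Big\}.$$

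If $\|h\|\le2$, then

$$|\mathcal E(\psi,h)-\mathcal E(\psi',h)|\le2\|\psi-\psi'\|.\tag{S1}$$

**Lemma 4 (Certificate).** *Let $p$ be a $K$-tame density on $[q]^n$ or $\mathbb R^n$, and let $h\ge0$ be square integrable. If $\mathcal E(\sqrt p,h)\le\eta$ with $0<\eta\le1$, then*

$$\|\sqrt p-h\|\le3K\eta^{1/9}.$$

*Proof.* Split $r=\sqrt p-h$ into its positive and negative parts, $r=r_+-r_-$. Put $\kappa=p^{-2}\int p_\theta^2\,d\nu$ where $p>0$, and $\kappa=0$ elsewhere. Then $\int p\kappa=\chi\le K$.

*A clipped test function.* For $B>0$ let

$$S_B=\frac1{\tilde h}\int\min\big(p_\theta,\,B\tilde h^2\big)\,d\nu.$$

We claim that, pointwise,

$$r\,(S_B-h)\ \ge\ r_-^2-\frac{p\kappa}{B}.\tag{S2}$$

There are three cases.

- If $h=0$, then $r\ge0$ and $S_B\ge0$, so (S2) holds.
- If $r<0$, then $h>0$ and $S_B\le p/h$. Hence $r(S_B-h)\ge r(p-h^2)/h=r^2(\sqrt p+h)/h\ge r^2$.
- If $r\ge0$ and $h>0$, then $h^2/p\le1$. Since $\min(a,a')\ge a-a^2/a'$,
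$$\min(p_\theta,Bh^2)\ge\frac{h^2}{p}\min(p_\theta,Bp)\ge\frac{h^2}{p}\Big(p_\theta-\frac{p_\theta^2}{Bp}\Big).$$
Integrating over $\theta$ gives $S_B\ge h(1-\kappa/B)$. As $0\le rh\le p$, (S2) follows.

Integrating (S2) over $x$ gives, for every $B>0$,

$$\|r_-\|^2\le\langle S_B,r\rangle+\eta+K/B.\tag{S3}$$

*Expansion in complex powers.* For $a,a'>0$,

$$\min(a,a')=\sqrt{aa'}\,e^{-|\ln(a/a')|/2}=\mathbb E_s\big[a^{1/2+is}\,a'^{\,1/2-is}\big].$$

The two outer expressions also agree when $a=0$. Taking $a=p_\theta$ and $a'=B\tilde h^2$ gives $S_B=\mathbb E_s[B^{1/2-is}\tilde h^{-2is}\Phi_s]$. Therefore

$$\langle S_B,r\rangle=\mathbb E_s\big[B^{1/2+is}\langle\Phi_s,\tilde h^{2is}r\rangle\big].\tag{S4}$$

The integrals may be exchanged because $\|\Phi_0\|\le K$, so that $\Phi_0|r|$ is integrable.

*Averaging the threshold.* Let $\beta=\eta^{2/3}$. Take $\ln B$ to be normal with mean $\ln(K/\beta)$ and variance $2\ln K$. Then

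$$\mathbb EB^{-1}=\beta,\qquad\big|\mathbb EB^{1/2+is}\big|=\beta^{-1/2}K^{3/4-s^2}.$$

The factor $K^{-s^2}$ cancels the growth allowed in (4). Averaging (S3) and (S4) over $B$ yields

$$\|r_-\|^2\le\beta^{-1/2}K^{7/4}\eta+\eta+K\beta\le3K^2\eta^{2/3}.\tag{S5}$$

*The positive part.* By (4) and (S5),

$$\langle\Phi_0,r_+\rangle=\langle\Phi_0,r\rangle+\langle\Phi_0,r_-\rangle\le K\eta+K\|r_-\|\le3K^2\eta^{1/3}.$$

Hölder's inequality in $\theta$ gives $p\le\Phi_0^{2/3}(p^2\kappa)^{1/3}$, that is, $p\le\kappa\Phi_0^2$. Since $r_+\le\sqrt p$,

$$r_+^2\le r_+^{2/3}p^{2/3}\le(r_+\Phi_0)^{2/3}(p\kappa)^{1/3}.$$

Hölder's inequality in $x$ now gives

$$\|r_+\|^2\le(3K^2\eta^{1/3})^{2/3}K^{1/3}\le3K^2\eta^{2/9}.$$

Adding (S5), we obtain $\|r\|^2\le6K^2\eta^{2/9}$. ∎

### 2.2 Find a correlated matrix product state

A procedure *prepares $u$ with a flag*, where $\|u\|\le1$, if it reports success with probability $\|u\|^2$ and then outputs $u/\|u\|$.

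**Lemma 5 (Sequential sweep, adapted from [8,9]).** *Suppose that $u\in(\mathbb C^q)^{\otimes n}$ can be prepared with a flag, and let $0<\alpha,\delta<1$. Using $\mathrm{poly}(n,q,1/\alpha,\log(1/\delta))$ preparations and operations, one can find a unit MPS $v$ of bond dimension $O(n^2/\alpha^2)$ such that, with probability at least $1-\delta$,*

$$|\langle v,u\rangle|\ge\|u\|_\circ-\alpha.$$

*Proof.* Let $\zeta=\alpha/(2n)$ and $V_0=\mathbb C$. We construct subspaces $V_t\subseteq V_{t-1}\otimes\mathbb C^q$ of the first $t$ sites, each of dimension at most $\zeta^{-2}$. Let $u_t$ be the projection of $u$ onto $V_t\otimes(\mathbb C^q)^{\otimes(n-t)}$.

Each inclusion is an explicit isometry of polynomial size. Applying their adjoints in order prepares $u_{t-1}$ with a flag, with its first $t-1$ sites stored in a register of dimension $\dim V_{t-1}$. Let $\sigma_t$ be the unnormalized reduced state of $u_{t-1}$ on $V_{t-1}\otimes\mathbb C^q$. Ordinary tomography gives a Hermitian $\hat\sigma_t$ with $\|\hat\sigma_t-\sigma_t\|\le\zeta^2$, except with probability $\delta/n$.

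For $t<n$, let $V_t$ be spanned by the eigenvectors of $\hat\sigma_t$ with eigenvalue above $2\zeta^2$. Each has $\sigma_t$-expectation at least $\zeta^2$, so $\dim V_t\le\zeta^{-2}$.

The compression of $\sigma_t$ to the complement of $V_t$ has norm at most $3\zeta^2$. Thus $u_{t-1}-u_t$, as a matrix across cut $t$, has operator norm at most $\sqrt3\,\zeta$. By duality, $\|u_{t-1}-u_t\|_\circ\le\sqrt3\,\zeta$. Summing over $t$ gives

$$\|u_{n-1}\|\ge\|u\|_\circ-\sqrt3\,(n-1)\zeta.$$

Finally, $\sigma_n=|u_{n-1}\rangle\langle u_{n-1}|$. A top eigenvector $v$ of $\hat\sigma_n$ satisfies

$$|\langle v,u\rangle|^2=\langle v,\sigma_nv\rangle\ge\|u_{n-1}\|^2-2\zeta^2,$$

which proves the bound. The isometries express $v$ as an MPS. If some $V_t$ is zero, then $\|u\|_\circ\le\alpha$ and any unit product vector works. ∎

### 2.3 Residual calibrator

**Lemma 6 (Reaching the certificate).** *Let $\psi\ge0$ be any unit vector on $[q]^n$, and let $0<\eta<1$. From copies of $\psi$, in time $\mathrm{poly}(n,q,1/\eta)$, one can find with probability at least $0.99$ a function $h\ge0$ with $\|h\|\le2$ and $\mathcal E(\psi,h)\le\eta$. The function can be evaluated in polynomial time. If $h\ne0$, then $h^2/\|h\|^2$ can be sampled classically, and $h/\|h\|$ can be prepared, in polynomial time.*

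*Proof.* Set $c=\eta/8$ and $T=\lceil4/c^2\rceil+1$. Start from $h=0$ and perform the following round at most $T$ times. Write $r=\psi-h$.

1. Form a list consisting of $s=0$ and $O(\eta^{-1}\log T)$ independent Cauchy samples.
2. For each listed $s$, apply Lemma 5 to $\tilde h^{2is}r$ with $\alpha=\eta/4$, obtaining $v_s$.
3. Form the candidates $(1-c)h$ and $|h+c\,\omega\,\tilde h^{-2is}v_s|$, for all listed $s$ and all $\omega\in\{\pm1,\pm i\}$.
4. For each candidate $h'$, estimate the gain $\|\psi-h\|^2-\|\psi-h'\|^2$ to within $c^2/4$. If some estimate is at least $c^2/2$, replace $h$ by that candidate. Otherwise stop and output $h$.

**Correctness:** Every accepted step lowers $\|\psi-h\|^2$ by at least $c^2/4$. Hence the algorithm stops within $T$ rounds, and $\|r\|\le1$ and $\|h\|\le2$ throughout. It remains to show that, when $\mathcal E(\psi,h)>\eta$, some candidate has gain at least $c^2$.

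If $\langle h,r\rangle<-\eta$, the candidate $(1-c)h$ has gain

$$-2c\langle h,r\rangle-c^2\|h\|^2\ge12c^2.$$

Otherwise, either $\|r\|_\circ>\eta$ or $\mathbb E_s\|\tilde h^{2is}r\|_\circ>\eta$. The variable in this expectation is at most $1$, so in the second case it is at least $\eta/2$ with probability at least $\eta/2$. In both cases, except with probability $1/(200T)$, some listed $s$ has $\|\tilde h^{2is}r\|_\circ\ge\eta/2$.

For this $s$, the unit vector $f=\tilde h^{-2is}v_s$ satisfies $|\langle f,r\rangle|\ge\eta/4=2c$. One of the four phases has $\mathrm{Re}\langle\omega f,r\rangle\ge\sqrt2\,c$. Since $\psi\ge0$, taking absolute values cannot increase the distance to $\psi$. Thus

$$\big\|\psi-|h+c\omega f|\big\|^2\le\|r-c\omega f\|^2\le\|r\|^2-(2\sqrt2-1)c^2.$$

**Complexity:** We describe each operation that a round uses.

*Evaluation.* The value $h(x)$ is computed by replaying the accepted updates at the single point $x$. Each update needs at most one MPS amplitude.

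*Sampling.* Let $v_1,\dots,v_R$, with $R\le T$, be the MPS used in a nonzero hypothesis or candidate $h$. By induction and Cauchy–Schwarz,

$$h\le c\sum_j|v_j|\le cR\,e,\qquad e=\Big(R^{-1}\sum_j|v_j|^2\Big)^{1/2}.$$

The distribution $e^2$ is a mixture of MPS distributions and can be sampled. Rejection sampling then gives $h^2/\|h\|^2$, with acceptance probability $\|h\|^2/(cR)^2$. After the first accepted step, every hypothesis has $\|h\|\ge1-\|r\|\ge c^2/8$.

*Preparation.* Prepare

$$R^{-1/2}\sum_j|j\rangle|v_j\rangle=\sum_xe(x)\,|\gamma_x\rangle|x\rangle.$$

The $R$-dimensional unit vector $\gamma_x$ is computable from $x$, so it can be rotated to $|0\rangle$. A flag rotation with amplitude $h(x)/(cR\,e(x))$ then prepares $h/(cR)$ with a flag. For a nonzero hypothesis, fixed-point amplitude amplification [17] gives a unitary that prepares $\hat h=h/\|h\|$.

*Gains.* The success frequency of the flagged circuit estimates $\|h\|^2$. Running its inverse on $\psi$, with the flag set to success, and testing for the all-zero string estimates $\langle h,\psi\rangle^2$. Since $\langle h,\psi\rangle\ge0$, these two numbers determine $\|\psi-h\|^2$.

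*Residuals.* If $h=0$, then $r=\psi$. Otherwise

$$r=\big(I-\lambda|\hat h\rangle\langle\hat h|\big)\psi,\qquad\lambda=\|h\|^2/\langle h,\psi\rangle.$$

The bound $\|r\|\le1$ gives $0<\lambda\le2$, so this operator is a contraction. It is implemented by a controlled flag rotation, conjugated by the unitary that prepares $\hat h$. Since $\langle h,\psi\rangle\ge\|h\|^2/2\ge c^4/128$, the number $\lambda$ can be estimated efficiently. The phase $\tilde h^{2is}$ is applied by evaluating $h$ reversibly.

**Error analysis:** We defined the candidates using exact arithmetic. In the algorithm, each candidate is a nonnegative approximation from below, computed deterministically to $O(n\log q+\log(1/\eta))$ bits. This preserves $h\le cR\,e$ and changes each gain by an arbitrarily small fraction of $c^2$.

The next round treats the rounded function as the hypothesis and computes $\tilde h^{2is}$ from it. The correctness argument applies to any nonnegative $h$, so rounding errors do not accumulate. Nonzero values of $h$ have polynomially bounded logarithms. With high probability all sampled $s$ are polynomially bounded, so polynomial precision also suffices for the phases.

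The gain proved above exceeds $1.8c^2$, and only $c^2$ is needed. This margin absorbs inverse-polynomial errors in $\lambda$ and in the prepared states. Repetition brings the total failure probability of all estimates below $1/200$. ∎

**Proof of Theorem 1:** Apply Lemma 6 with $\eta=\frac12(\epsilon/3K)^9$. Lemma 4 gives $\|h-\sqrt p\|\le\epsilon<1$, so $h\ne0$. The trace distance between the states $h/\|h\|$ and $\sqrt p$ equals the distance from $\sqrt p$ to the line through $h$. It is therefore at most $\epsilon$, and it bounds the total variation distance. ∎

**Remark.** By (S1), the same proof works for any nonnegative data state within $\frac14(\epsilon/3K)^9$ of $\sqrt p$. This tolerance does not depend on $n$ or $q$.

### 2.4 End-to-end analysis

**Proof of Corollary 2:** Raise the factorization of a width-$D$ distribution $p_\theta$ to the power $\frac12+is$. This shows that the unit vector $p_\theta^{1/2+is}$ has rank at most $D$ across every cut. Since $\nu$ is a probability measure, $\|\Phi_s\|_*\le\sqrt D$. Thus $p$ is $\max(2,k,\sqrt D)$-tame, and Theorem 1 applies. ∎

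**Remark.** Theorem 1 also covers hidden Markov models with $D$ states in which every output string has at most $A$ hidden paths. Let $\nu$ count paths, and let $p_\theta(x)$ be the joint probability of path $\theta$ and output $x$. Then $\chi\le1$ and $\|\Phi_s\|\le\sqrt A$. Summing over the hidden state at a cut shows that $\Phi_s$ has rank at most $D$. Hence $K=\max(2,\sqrt{AD})$ suffices.

## 3. Gaussian mixtures with an unknown shared covariance

In this section $p$ is as in Theorem 3, and $\psi_0=\sqrt p$.

### 3.1 Estimate the Fisher information

Let $\xi$ have density $|\hat\psi_0|^2$, where $\hat\psi_0$ is the unitary Fourier transform. By Plancherel's theorem, the Fisher information matrix of $p$ is

$$J=4\int\nabla\psi_0\,\nabla\psi_0^{\mathsf T}=4\,\mathbb E\,\xi\xi^{\mathsf T}.$$

**Lemma 7 (Fisher whitening).** *From $N=O(n^4k^4)$ samples of $\xi$, one can compute a matrix $\hat J$ such that, with probability at least $0.99$,*

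$$\frac{\Sigma^{-1}}{2k^2}\preceq\hat J\preceq\Sigma^{-1},\qquad\det(\Sigma\hat J)\ge\frac1{2k^2}.\tag{S6}$$

*Proof.* Our estimator is equivariant under linear maps, so we may assume $\Sigma=I$ in the analysis. Write $X=\mu+Z$, with $Z$ standard normal. Then $\nabla\ln p(X)=-\mathbb E[Z|X]$, so $J\preceq I$. Also $J$ is nonsingular, since $\psi_0\in L^2$ cannot be constant along a direction.

By Jensen's inequality, the mutual information between $\mu$ and $X$ is at most $\ln\chi$. Hence the differential entropy satisfies

$$H(X)\le\tfrac n2\ln(2\pi e)+\ln k.$$

Stam's inequality [16], in its $n$-dimensional form, states that $e^{2H(Y)/n}\operatorname{tr}J(Y)\ge2\pi en$. Apply it to $Y=J^{1/2}X$, whose Fisher matrix is $I$. This gives

$$H(X)+\tfrac12\ln\det J\ge\tfrac n2\ln(2\pi e).$$

Therefore $\det J\ge k^{-2}$. Since $J\preceq I$, it follows that $J\succeq k^{-2}I$.

To bound the sampling error, differentiate twice:

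$$\partial_j^2\psi_0=\psi_0\Big(\tfrac12\,\mathbb E[Z_j^2-1\mid X]-\tfrac14\,\mathbb E[Z_j\mid X]^2\Big).$$

Thus $\mathbb E\xi_j^4=\|\partial_j^2\psi_0\|^2\le(\sqrt2/2+\sqrt3/4)^2<2$, and $\mathbb E|\xi|^4\le2n^2$.

Let $\tilde J$ be the empirical mean of $4\xi\xi^{\mathsf T}$. Then $\mathbb E\|\tilde J-J\|_F^2\le32n^2/N$. With probability at least $0.99$ we have $\|\tilde J-J\|\le1/(8nk^2)$. In that case $\hat J=\tilde J/(1+\frac1{8n})$ satisfies

$$\big(1-\tfrac1{4n}\big)J\preceq\hat J\preceq J.$$

Since $(1-\frac1{4n})^n\ge\frac34$, (S6) follows. ∎

### 3.2 Bound the entanglement of complex powers

**Lemma 8 (Complex powers of a Gaussian).** *Let $g$ be the density of $N(m,Q^{-1})$ on $\mathbb R^n$, with $Q\succeq I$. Then*

$$\|g^{1/2+is}\|_*\le(\det Q)^{4(1+s^2)}.$$

*Proof.* Write $z=\frac12+is$, and let $g_0$ be the square root of the standard normal density. Translations, and multiplication by $e^{is|y|^2/2}$, are products of single-site unitaries. Up to these and a constant phase, $g^z$ equals

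$$(\det Q)^{1/4}\,g_0(y)\,e^{-z\,y^{\mathsf T}(Q-I)y/2}.\tag{S7}$$

For every $\zeta\in\mathbb C^n$, the function $g_0(y)e^{\zeta\cdot y}$ is a product function of norm $e^{|\mathrm{Re}\,\zeta|^2}$. This family is invariant under real rotations, so we may expand (S7) in it using an eigenbasis of $Q$.

For each eigenvalue $1+\Delta$ of $Q$, we find a complex measure $\sigma$ on $\mathbb C$ with

$$e^{-z\Delta t^2/2}=\int e^{\zeta t}\,d\sigma(\zeta),\qquad\int e^{(\mathrm{Re}\,\zeta)^2}d|\sigma|\le(1+\Delta)^{3(1+s^2)}.\tag{S8}$$

Both cases below use $\ln(1+\Delta)\ge\Delta/(1+\Delta)$.

**(a)** Suppose $\Delta|s|\le\frac12$. Let $\sigma$ be the law of $iG\sqrt{z\Delta}$, with $G$ standard normal. Then

$$(\mathrm{Re}\,\zeta)^2=G^2\Delta\,\big(|z|-\tfrac12\big)/2\le G^2\Delta|s|/2.$$

The second integral in (S8) is at most $(1-\Delta|s|)^{-1/2}\le e^{\Delta|s|}$. Moreover,

$$\Delta|s|\le|s|(1+\Delta)\ln(1+\Delta)\le\big(|s|+\tfrac12\big)\ln(1+\Delta).$$

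**(b)** Suppose $\Delta|s|>\frac12$. Use the Fourier representation, in which $\zeta=iu$ for real $u$ and

$$d\sigma=(2\pi z\Delta)^{-1/2}e^{-u^2/(2z\Delta)}\,du.$$

Its total variation is $(|z|/\mathrm{Re}\,z)^{1/2}=(1+4s^2)^{1/4}\le e^{|s|}$. In this case $\ln(1+\Delta)\ge1/(1+2|s|)$, so

$$|s|\le(|s|+2s^2)\ln(1+\Delta).$$

This proves (S8) in both cases. Taking the product measure and applying the triangle inequality bounds the $*$-norm of (S7) by $(\det Q)^{1/4+3(1+s^2)}$. ∎

### 3.3 Work on the grid

Write $|e|_\Sigma=|\Sigma^{-1/2}e|$. Call a function $\varphi$ *$\rho$-local* if, for every $x$, the value $\varphi(x)$ lies between the infimum and supremum of $\psi_0(x+e)$ over $|e|_\Sigma\le\rho$.

**Lemma 9 (Discretization).** *If $\varphi$ is $\rho$-local and $\rho\le n^{-1/2}$, then $\|\varphi-\psi_0\|=O(\rho\sqrt n)$.*

*Proof.* The number $\psi_0(x)$ is the $L^2(\nu)$ norm of $\mu\mapsto\sqrt{p_\mu(x)}$. By the reverse triangle inequality,

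$$|\varphi(x)-\psi_0(x)|^2\le\int\sup_{|e|_\Sigma\le\rho}\Big|\sqrt{p_\mu(x+e)}-\sqrt{p_\mu(x)}\Big|^2d\nu.$$

The supremum is at most $p_\mu(x)\,W^2\exp(2W)$, where $W=\rho|x-\mu|_\Sigma/2+\rho^2/4$. Under $p_\mu$, the quantity $|x-\mu|_\Sigma$ is the norm of a standard normal vector. Hence $\mathbb E[W^2\exp(2W)]=O(\rho^2n)$. ∎

**Proof of Theorem 3:** Set

$$K=16k^8,\qquad\eta=\tfrac12(\epsilon/3K)^9,\qquad\delta=c_0\eta,\qquad\tau=\delta/(kn),$$

where $c_0$ is a small absolute constant. Call a quantity *negligible* if it is at most $\mathrm{poly}(n,k)\,2^{O(L)-b}$. By the choice of $C$, such quantities are smaller than every tolerance used below.

Identify grid states with step functions. The histogram function on the infinite grid takes, on each cube, the root mean square of $\psi_0$. It is therefore $\rho$-local with negligible $\rho$. The mass outside the box is negligible by Markov's inequality. By Lemma 9, the input state is negligibly far from $\psi_0$.

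**Step 1. Sample frequencies.** Apply the quantum Fourier transform to each coordinate, with a uniformly random fractional frequency offset. The outcome has a density proportional to the squared modulus of the Fourier series of the amplitudes.

This density is the squared Fourier transform of the step function, folded modulo $2\pi2^b$. Indeed, the normalized cube indicators are orthonormal translates, so the folded squared transform of one cube is constant. Since $\mathbb E|\xi|^2\le n2^L$, the folding has a negligible effect.

Thus Lemma 7 gives (S6) with probability at least $0.98$.

**Step 2. Change coordinates.** Factor $\hat J=U^{\mathsf T}\Lambda U$, with $U$ unit triangular and $\Lambda$ diagonal. The entries of $\Lambda$ lie between the extreme eigenvalues of $\hat J$. Hence $\|U\|^2$ and $\|U^{-1}\|^2$ are at most $2k^24^L$.

In the coordinates $y=\Lambda^{1/2}Ux$, (S6) shows that the components have a precision matrix $Q\succeq I$ with $\det Q\le2k^2$. The number $\chi$ does not depend on coordinates. By Lemma 8, **the density of $y$ is $K$-tame.**

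To implement this change, map each cube label $m\in\mathbb Z^n$ to $\lfloor Um\rfloor$. This map is efficiently invertible because $U$ is unit triangular. Read the resulting step function as a function of $Ux$. Each point moves by $O(\|U^{-1}\|\sqrt n\,2^{-b})$ in $x$, and $\det U=1$. Apart from the negligible truncation error, the function is therefore still $\rho$-local with negligible $\rho$. The factor $\Lambda^{1/2}$ only changes the unit on each axis.

**Step 3. Reduce the alphabet.** On each axis, group grid points into dyadic intervals whose length in $y$ lies in $(\tau/2,\tau]$. Postselect the bits that index points within an interval on their uniform superposition. This replaces the function by its averages over the resulting cells.

By (S6), each cell has $\Sigma$-diameter at most $2k\tau\sqrt n$. Lemma 9 shows that the new nonnegative function is within $O(\delta)$ of $\psi_0$. In particular, the postselection succeeds with probability $1-O(\delta)$.

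Only polynomially many intervals matter. Fix an axis $j$ and put $\delta'=\delta^2/n$. Draw $(\mu,y)$ from the model and let $A$ be the interval containing $y_j$. Write $P_\mu(A)$ and $P(A)$ for its probabilities under the component and under the mixture.

Given $\mu$, the variance of $y_j$ is at most $1$. By Chebyshev's inequality, some $M=O(1/(\tau\sqrt{\delta'}))$ intervals carry all but $\delta'$ of its mass. Hence $P_\mu(A)\ge\delta'/M$, except with probability $2\delta'$. By Cauchy–Schwarz within each interval, $\mathbb E[P_\mu(A)/P(A)]\le\chi\le k$. Markov's inequality then gives

$$P(A)\ge\delta'^2/(kM)=:1/q_0,$$

except with probability $3\delta'$.

So there are at most $q_0$ intervals per axis whose product has $p$-mass at least $1-3\delta^2$. Its mass under the processed state is $1-O(\delta^2)$.

Measure $q=\lceil nq_0/\delta^2\rceil$ processed copies and record the intervals seen on each axis. Since $t(1-t)^q\le1/q$ on $[0,1]$, the expected mass of strings containing an unrecorded interval is $O(\delta^2)+nq_0/q=O(\delta^2)$. With probability at least $0.99$, the actual mass is $O(\delta^2)$.

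Pad each list to $q$ intervals, postselect on these lists, and relabel. We obtain copies of a fixed nonnegative state $\psi$ on $[q]^n$. Let $\iota$ be the tensor product of the isometries that send labels to normalized interval indicators. Expressing $\psi_0$ in the coordinates $y$, we have

$$\|\iota\psi-\psi_0\|=O(\delta).$$

**Step 4. Run the calibrator.** Lemma 6 gives $h$ with $\|h\|\le2$ and $\mathcal E(\psi,h)\le\eta$.

Since $\iota^\dagger$ is a product of single-site contractions, $\|\iota u\|_\circ\le\|u\|_\circ$ for every $u$. All cells have equal volume. Thus, if we take $\widetilde{\iota h}=\iota\tilde h$ on the retained cells, the phases $\widetilde{\iota h}^{\,2is}$ and $\tilde h^{2is}$ differ there only by a constant factor. It follows that $\mathcal E(\iota\psi,\iota h)\le\eta$.

By (S1), for small enough $c_0$,

$$\mathcal E(\psi_0,\iota h)\le\eta+O(\delta)\le2\eta.$$

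Lemma 4, applied on $\mathbb R^n$, gives $\|\iota h-\psi_0\|\le\epsilon$.

Changing variables back to $x$ gives the evaluator. To sample, draw a cell from $h^2/\|h\|^2$, choose a uniform point in it, and map it back. The numbers $N$, $q$ and $1/\eta$ are all $\mathrm{poly}(n,k,1/\epsilon)$, and processing one copy takes $\mathrm{poly}(n,b,q)$ gates. The total failure probability is below $0.1$. ∎

**Remark.**

**(a)** If $\Sigma_i\succeq\Sigma$, then $N(\mu_i,\Sigma_i)$ is a location mixture of $N(\cdot,\Sigma)$ with latent law $N(\mu_i,\Sigma_i-\Sigma)$. A Gaussian integral shows that its value of $\chi$ is $\det\Sigma_i/\det\Sigma$. Using $p\ge w_ip_i$, a mixture of such components has $\chi\le\sum_i\det\Sigma_i/\det\Sigma$. This proves the extension stated after Theorem 3.

**(b)** The loader of [1] uses amplitudes proportional to $p$ rather than $\sqrt p$. Such a state encodes the square root of the density proportional to $p^2$. For a $k$-component mixture, that density has at most $k^2$ components, of width $D^2$ or of covariance $\Sigma/2$. Corollary 2 and Theorem 3 therefore apply to this encoding too. In the Gaussian case, grid point values may replace root mean squares, because both give $\rho$-local functions.

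## 4. Entanglement of the data state

The last result explains why Corollary 2 does not follow from MPS tomography.

**Proposition 10 (No polynomial MPS approximation).** *For every integer $\ell\ge1$ there is an $\epsilon_\ell>0$ with the following property. For each $m>\ell$, there is a mixture $p$ of $m^2$ product distributions on $[m]^{2m}$ such that every $\phi$ with $\|\phi-\sqrt p\|\le\epsilon_\ell$ has $\|\phi\|_*=\Omega_\ell(m^\ell)$.*

*Proof.* For $x,y\in\mathbb Z_m^m$, let

$$p(x,y)=m^{-2m}\,\#\{j:x_j=y_j\}.$$

This is the equal mixture, over pairs $(j,a)$, of the uniform distributions on $\{x_j=y_j=a\}$.

Across the cut between $x$ and $y$, the matrix $\sqrt p$ is a convolution. For a character with exactly $\ell$ nontrivial coordinates, its eigenvalue is

$$m^{-\ell}\,\mathbb E\,d_\ell(Z),\qquad Z\sim\mathrm{Bin}(m-\ell,1/m),$$

where $d_\ell$ is the $\ell$-th forward difference of the square root. The integral representation of the square root gives

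$$(-1)^{\ell-1}d_\ell(z)=\frac1{2\sqrt\pi}\int_0^\infty e^{-tz}(1-e^{-t})^\ell\,t^{-3/2}\,dt>0.$$

Also $\Pr[Z=0]\ge\frac14$. Put $c_\ell=|d_\ell(0)|/4$. Then at least

$$N=\binom m\ell(m-1)^\ell\ge\Big(\frac{m^2}{2\ell}\Big)^\ell$$

singular values are at least $c_\ell m^{-\ell}$.

Pair $\phi$ with the rank-$N$ partial isometry formed from the corresponding singular vectors. This gives

$$\|\phi\|_*\ge Nc_\ell m^{-\ell}-\sqrt N\,\epsilon_\ell.$$

With $\epsilon_\ell=\frac12c_\ell(2\ell)^{-\ell/2}$, the right side is at least $\epsilon_\ell\sqrt N=\Omega_\ell(m^\ell)$. ∎

**Remark.** A linear combination of unit MPS of bond dimension $D$, with coefficients of $\ell_1$ norm $W$, has $*$-norm at most $W\sqrt D$. Since $\ell$ is arbitrary, no polynomial in $n$, $q$, $k$ and $1/\epsilon$ bounds both $W$ and $D$ for $\epsilon$-approximations to these states. The calibrator avoids this limit because its hypothesis contains the phases $h^{-2is}$.
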